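# Short Proofs That Zero Duality Gap for All Limits Carries Over to Security-Constrained OPF

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lavaei (2011) proved that the security-constrained optimal power flow problem has zero duality gap if, in every network configuration, the classical optimal power flow (OPF) problem has zero duality gap for all values of its limits. This paper gives two short proofs in the same model, in which voltage limits are finite. Neither uses the semidefinite relaxation, semidefinite strong duality or a rank argument. The first averages two voltage vectors to show that the hypothesis, with limits free at every bus, forces the admittance matrices to be diagonal. The theorem then reduces to duality for linear constraints. The second uses a finite subcover. It needs a much weaker hypothesis, and it covers the case where injection limits vary only at generator buses.**

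## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest bus voltages that serve given loads within limits on generation, voltage magnitudes and line flows. It is nonconvex, but its Lagrangian dual is a semidefinite program (SDP), and Lavaei and Low [2] found that the two optimal values often agree. They do not always agree. Lesieutre et al. [3] gave a three-bus counterexample, and Kocuk, Dey and Sun [4] classified the two-bus, one-generator case, including infeasible instances whose relaxation is feasible.

Lavaei [1] showed that if the gap vanishes for all values of the limits, then it also vanishes for the security-constrained OPF (SCOPF) problem. His proof passes to the dual of the dual, which is an SDP with one matrix variable per configuration. It takes a minimizer, pins the limits of a classical OPF problem to the values given by each matrix, and replaces that matrix by one of rank one. This requires the identification of the second dual, SDP strong duality for the coupled and the pinned problems, and the link between zero gap and rank-one solutions. Kojima, Kim and Arima [5], [6] study the preservation of exactness for general quadratic programs, also through SDP relaxations.

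The present paper avoids these ingredients. Its only outside tool is duality for linear constraints. The results are as follows:

- With limits free at every bus, the hypothesis of [1] holds only for diagonal admittance matrices. This gives a proof of a few lines, and also shows that the dual optimum of a feasible SCOPF problem is attained.
- A second proof does not use this degeneracy. It applies to a narrower reading of "all limits", and to some networks that satisfy neither reading.
- With limits free at every bus, the gap also vanishes in the presence of bounded variable shunts and transformer ratios. This includes real ratios, for which [1] omits the proof.

Pinning the limits is Lavaei's idea. Lemma 1 extends the two-bus phenomenon of [4] to every network with a line. The substitution that linearizes a diagonal quadratic program is standard, and the cuts in the second proof are modeled on the feasibility cuts of generalized Benders decomposition [7].

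Section II formulates the problem, Section III contains the proofs, Section IV gives two examples, and Section V concludes.

*Notations:* i is the imaginary unit, a bar denotes complex conjugation, $\langle H,G\rangle=\operatorname{trace}(HG)$, and $\succeq$ is the semidefinite order. Vector inequalities are entrywise.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider a network with $n$ buses and admittance matrix $Y=(Y_{kl})$. Distinct buses $k,l$ are joined by a line when $Y_{kl}\neq0$. A voltage vector $V\in\mathbf C^n$ determines the injections and squared magnitudes

$$S_k=P_k+\mathrm iQ_k=V_k\overline{(YV)_k},\qquad w_k=|V_k|^2 .$$

Write $\Phi(V)=(P,Q,w)\in\mathbf R^{3n}$. As in [1], the limit $|S_{kl}|\le S_{kl,\max}$ on the flow through a line is expressed as

$$\begin{bmatrix}S_{kl,\max}^2&\operatorname{Re}S_{kl}&\operatorname{Im}S_{kl}\\ \operatorname{Re}S_{kl}&1&0\\ \operatorname{Im}S_{kl}&0&1\end{bmatrix}\succeq0. \tag{1}$$

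Let $G$ be the block diagonal matrix of these blocks. Both problems of interest have the form

$$p=\inf\{f(\Phi(x)):\ g(\Phi(x))\le0,\ G(x)\succeq0\}, \tag{2}$$

where the generation cost $f$ is linear or convex quadratic, and $g$ is a finite vector of affine functions.

*Classical OPF:* Here $x=V$, and $g$ lists the lower and upper limits on each $P_k$, $Q_k$ and $w_k$. The loads are absorbed into these limits.

*SCOPF:* There are configurations $Y^{(0)},\dots,Y^{(c)}$, and $x=(V^{(0)},\dots,V^{(c)})$. The maps $\Phi$ and $G$ collect those of all configurations, so $f$ and $g$ act on vectors $z=(z^{(0)},\dots,z^{(c)})$. The cost is that of configuration 0. The vector $g$ lists the limits of every configuration, together with two-sided ramp limits on the entries of $z^{(t)}-z^{(0)}$.

Voltage limits are finite throughout. Power, line and ramp limits may be infinite, in which case the constraint is dropped. The feasible set is compact, so $p$ is attained unless the problem is infeasible, when $p=+\infty$.

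The Lagrangian and the dual value are

$$L(x)=\varphi(\Phi(x))+\alpha^Tg(\Phi(x))-\langle H,G(x)\rangle,\qquad d=\sup_{\varphi,\alpha,H}\ \inf_xL(x), \tag{3}$$

where $\alpha\ge0$, $H\succeq0$ is block diagonal, and $\varphi$ is an affine function with $\varphi\le f$.

For a linear cost one may take $\varphi=f$, and evaluating the infimum gives the dual SDP of [1]. A quadratic term $c_2P_G^2$ in a generator output $P_G$ is dualized in [2] through a $2\times2$ Schur complement. This replaces it by $2r\sqrt{c_2}P_G-s$ with $s\ge r^2$, which is an arbitrary affine minorant. So (3) is the usual dual in that case too.

At feasible points $L\le f\circ\Phi$, hence $d\le p$. The *duality gap is zero* if $d=p$. For an infeasible problem this means $d=+\infty$, as in [1].

Suppose that $d=p<\infty$ and that $(\varphi,\alpha,H)$ is dual optimal. For feasible $x$ and $z=\Phi(x)$,

$$f(z)-p=[f(z)-\varphi(z)]+[-\alpha^Tg(z)]+\langle H,G(x)\rangle+[L(x)-d]. \tag{4}$$

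All four terms are nonnegative. The global minimizers are therefore recovered from the dual solution as the feasible points at which all four vanish.

### A. Previous Results

Call a finite vector $h$ of affine functions *bounding* if $\{z:h_j(z)\le s\text{ for all }j\}$ is bounded for every real $s$. The following is standard.

*Fact 1 (duality for linear constraints):* Let $f:\mathbf R^N\to\mathbf R$ be convex, let $h$ be bounding, and let $\tau\in\mathbf R$. If $f\ge\tau$ on $\{h\le0\}$, then there is $\beta\ge0$ such that $\tau-\beta^Th\le f$ on $\mathbf R^N$.

If $\{h\le0\}$ is nonempty, this is the Kuhn–Tucker theorem for affine constraints [8, Theorem 28.2]. If it is empty, Farkas' lemma gives $\beta_0\ge0$ with $\beta_0^Th\equiv1$. The nonempty case, applied to $h-s$ for large $s$, gives $\beta_1\ge0$ with $f+\beta_1^Th$ bounded below. Adding a large multiple of $\beta_0$ to $\beta_1$ gives $\beta$.

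### B. Problem Statement

Following [1], let $\mathcal D$ be the set of matrices $Y$ whose classical OPF problem has zero duality gap for all values of the limits, at all buses and on all lines. The statement to be proved is [1, Theorem 2]: if $Y^{(0)},\dots,Y^{(c)}\in\mathcal D$, then the SCOPF problem has zero duality gap, so that a global minimizer can be recovered from an optimal dual solution.

One could instead fix the loads and let the injection limits vary only at generator buses. This defines a larger set $\mathcal D'\supseteq\mathcal D$. The shunt theorem of [1] is false for $\mathcal D'$ (Example 2), so $\mathcal D$ is the reading that [1] needs. The SCOPF theorem will nevertheless be proved for both sets.

Given $z\in\mathbf R^{3n}$ with nonnegative $w$-entries, the classical OPF problem *pinned at $z$* is the one whose lower and upper limits coincide and require $\Phi(V)=z$. Its line limits are specified separately.

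## III. MAIN RESULTS

### A. Security-Constrained Optimal Power Flow

*Lemma 1:* Every $Y\in\mathcal D$ is diagonal.

*Proof:* Suppose that $Y_{kl}\ne0$ with $k\ne l$. Take any $V$ with $V_k\ne0$. Let $e_l$ be the $l$th standard basis vector, and for $R>0$ set

$$V^\pm=V\pm Re_l,\qquad z=\tfrac12\big(\Phi(V^+)+\Phi(V^-)\big).$$

Consider the problem pinned at $z$, with line limits large enough for both $V^+$ and $V^-$. Since $\varphi$ and $g$ are affine and $g(z)=0$, every choice of multipliers satisfies

$$\inf L\le\tfrac12\big(L(V^+)+L(V^-)\big)\le\varphi(z)+\alpha^Tg(z)\le f(z). \tag{5}$$

Thus $d<+\infty$. Because $Y\in\mathcal D$, the pinned problem has a feasible point $U$.

For $j\ne l$, both $w_j$ and $S_j$ are real-affine in $V_l$, so the averaging leaves them unchanged. The average of $w_l$ is $|V_l|^2+R^2$. Hence $|U_j|=|V_j|$ for $j\ne l$, $|U_l|\ge R$, and

$$|S_k(V)|=|S_k(U)|\ge|V_k|\Big(|Y_{kl}|R-\sum_{j\ne l}|Y_{kj}||V_j|\Big).$$

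This is false for large $R$. ■

*Theorem 1:* If $Y^{(0)},\dots,Y^{(c)}\in\mathcal D$, then the SCOPF problem has zero duality gap. If it is also feasible, then its dual optimum is attained, and any optimal dual solution yields a global minimizer by solving linear equations and inequalities and taking square roots.

*Proof:* By Lemma 1 there are no lines, so $G$ is absent, and each configuration satisfies

$$P_k+\mathrm iQ_k=\overline{Y_{kk}}\,w_k .$$

Write these linear equations as $Ez=0$. Then $E\Phi(x)=0$ for every $x$. Conversely, every $z$ with $g(z)\le0$ and $Ez=0$ equals $\Phi(x)$ for the voltages $V_k=\sqrt{w_k}$. Therefore

$$p=\inf\{f(z):g(z)\le0,\ Ez=0\}.$$

The system $(g,Ez,-Ez)$ is bounding. For any real $\tau\le p$, Fact 1 gives $\alpha\ge0$ and $\nu$ such that

$$\varphi(z):=\tau-\alpha^Tg(z)-\nu^TEz\le f(z)\quad\text{for all }z.$$

With these $\varphi$ and $\alpha$, the Lagrangian (3) is identically $\tau$. Hence $d=p$, and the choice $\tau=p$ gives attainment when $p$ is finite.

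For the recovery, solve $g(z)\le0$ and $Ez=0$ together with the vanishing of the terms in (4), and set $V_k=\sqrt{w_k}$. These conditions are linear in $z$, because the zero set of the nonnegative quadratic $f-\varphi$ is an affine subspace. ■

The case $c=0$ of this argument shows that every diagonal matrix lies in $\mathcal D$. So $\mathcal D$ is exactly the set of diagonal matrices, and it contains no practical network.

The set $\mathcal D'$ is also very restrictive. The proof of Lemma 1 alters the injection only at bus $l$, so it applies to $\mathcal D'$ whenever $l$ is a generator bus and $V$ serves the loads. If $Y\in\mathcal D'$, every neighbor of a generator must therefore have zero voltage at every feasible point.

### B. Security Constraints Under a Weaker Hypothesis

The next proof is independent of Section III-A. The pinned problem of configuration $t$ uses $Y^{(t)}$ and the line limits of that configuration. Call $z$ *cheap* if $g(z)\le0$ and $f(z)<p$.

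*Theorem 2:* Suppose that for every cheap $z$ there is a configuration $t$ whose problem pinned at $z^{(t)}$ has dual value $+\infty$. Then the SCOPF problem has zero duality gap, and (4) recovers its global minimizers from any optimal dual solution. The hypothesis holds whenever $Y^{(0)},\dots,Y^{(c)}\in\mathcal D'$.

*Proof:* If all the pinned problems of a cheap $z$ were feasible, their solutions would form a feasible point of cost below $p$. So one of them is infeasible. Its injections at the non-generator buses are the prescribed ones, so its dual value is $+\infty$ if its matrix lies in $\mathcal D'$. This proves the last assertion.

Call an affine function $a$ a *cut* if there is a block diagonal $H_a\succeq0$ with

$$a(\Phi(x))+\langle H_a,G(x)\rangle\le0\quad\text{for all }x. \tag{6}$$

*Step 1: each cheap $z$ has a cut with $a(z)>0$.* Take $t$ as in the hypothesis, and choose multipliers for its pinned problem whose Lagrangian has infimum $\gamma>f(z^{(t)})$. This Lagrangian has the form $\ell(\Phi(V))-\langle H,G(V)\rangle$ with $\ell$ affine. The pinned constraints vanish at $z^{(t)}$, so $\ell(z^{(t)})\le f(z^{(t)})<\gamma$. Then $a=\gamma-\ell$, as a function of block $t$, is the required cut.

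*Step 2: finitely many cuts suffice.* Since $P_k$ and $Q_k$ are quadratic forms in $V$, the functions $\pm P_k-C\sum_jw_j$ and $\pm Q_k-C\sum_jw_j$ of each configuration are cuts for large $C$, with $H_a=0$. Together with $g$, these initial cuts form a bounding system $h$.

Fix a real $\tau<p$. The set $\{h\le0,\ f\le\tau\}$ is compact and consists of cheap points. By Step 1, finitely many open sets $\{a>0\}$ cover it. Let $a_1,\dots,a_r$ be the corresponding cuts together with the initial ones. Then $f>\tau$ wherever $g\le0$ and all $a_j\le0$.

*Step 3: add the cuts.* Fact 1 gives $\alpha,\beta\ge0$ with

$$\varphi:=\tau-\alpha^Tg-\sum_j\beta_ja_j\le f.$$

Take $H=\sum_j\beta_jH_{a_j}$. By (6), for every $x$,

$$L(x)=\tau-\sum_j\beta_j\big[a_j(\Phi(x))+\langle H_{a_j},G(x)\rangle\big]\ge\tau .$$

Hence $d\ge\tau$ for every $\tau<p$, and so $d=p$. ■

### C. Shunt Elements and Transformer Ratios

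The devices are modeled as in [1], with finite bounds. A variable shunt at bus $k$ adds a variable $q_k$ to the reactive balance of that bus, subject to

$$b_{k,\min}w_k\le q_k\le b_{k,\max}w_k .$$

An ideal transformer from bus $k$ to bus $l$ is left out of $Y$. Its complex flow $T$ is a variable in the balances of both buses, subject to

$$|T|\le T_{\max},\qquad \eta_{\min}^2w_l\le w_k\le\eta_{\max}^2w_l .$$

If its ratio must be real, one also imposes

$$\operatorname{Re}V_k\operatorname{Im}V_l=\operatorname{Re}V_l\operatorname{Im}V_k,\quad \operatorname{Re}V_k\operatorname{Re}V_l\ge0,\quad \operatorname{Im}V_k\operatorname{Im}V_l\ge0. \tag{7}$$

If there are contingencies, each configuration has its own device variables, and ramp limits apply only to generator outputs and squared voltage magnitudes.

Append the device variables to both $x$ and $\Phi(x)$, and give each transformer a block of the form (1) in $G$. The problem is then (2) with the additional constraints (7).

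*Theorem 3:* If the admittance matrix of every configuration, with the ideal transformers removed, lies in $\mathcal D$, then this problem has zero duality gap.

*Proof:* Set the multipliers of (7) to zero. Steps 2 and 3 above apply once enough cuts are supplied. By Lemma 1, the entries of $\pm Ez$ are cuts. For $\zeta\in\mathbf C$, put $v=(1,-\operatorname{Re}\zeta,-\operatorname{Im}\zeta)^T$. The multiplier $vv^T$ on a transformer block shows that

$$2\operatorname{Re}(\bar\zeta T)-|\zeta|^2-T_{\max}^2 \tag{8}$$

is a cut. Adding the cases $\zeta=\pm1,\pm\mathrm i$ to the initial cuts makes the system $h$ bounding.

Let $z$ be cheap. If $Ez=0$ and all transformer flows obey their limits, then the real voltages $V_k=\sqrt{w_k}$ realize $z$ and satisfy (7). This contradicts $f(z)<p$. So either an entry of $\pm Ez$ is positive, or some flow has $|T|>T_{\max}$. In the latter case, (8) is positive at $z$ when $\zeta$ is that value of $T$. ■

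## IV. EXAMPLES

*Example 1 (Theorem 2 applies outside $\mathcal D'$).* A generator at bus 1 serves an active load of $0.18$ at bus 2. The line has admittance 4, which drops to 2 in a contingency. Require $|V_k|\le1$ and $P_1^{(1)}=P_1^{(0)}$, and minimize $P_1^{(0)}$.

The voltages $V^{(1)}=(1,0.9)$ and $V^{(0)}=V^{(1)}/\sqrt2$ are feasible and cost $0.2$. Bus 2 has nonzero voltage, so neither matrix lies in $\mathcal D'$. In the contingency,

$$P_1+1.25P_2+0.025w_1=2.5\,|0.9V_1-V_2|^2 .$$

The negative of the left side is thus a cut $a$ with $H_a=0$, and $a(z)\ge0.2-f(z)$ whenever $g(z)\le0$. Hence $p=0.2$, and $a(z)>0$ at every cheap $z$.

For every $s>0$, the problem pinned at $z^{(1)}$ admits the Lagrangian $f(z^{(1)})+s[a(z)-a\circ\Phi]$, which is at least $f(z^{(1)})+s\,a(z)$. Its dual value is therefore $+\infty$, and Theorem 2 applies.

*Example 2 (Theorem 3 fails for $\mathcal D'$).* Let bus 1 be an isolated generator with no load. Join buses 2 and 3 by a line of admittance $-\mathrm i$, and give each a purely reactive load of 1. The loads require $Q_2+Q_3=-2$, whereas $Q_2+Q_3=|V_2-V_3|^2$. Large multipliers on these two constraints give $d=+\infty$ for all limits, so $Y\in\mathcal D'$.

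Now add shunts with $b_{\min}=b_{\max}=2$ at buses 2 and 3, fix all voltage magnitudes at 1, and impose no generator or line limits. The balances require $S_2=S_3=\mathrm i$. Since $S_2=\mathrm i(1-V_2\bar V_3)$, the problem is infeasible. However, the vectors $(1,1,\pm1)$ satisfy the constraints on average, so $d<+\infty$ as in (5).

## V. CONCLUSIONS

Lavaei's theorem on security constraints follows from duality for linear constraints, combined with either a two-point average or a finite subcover. The first route shows that zero duality gap for all limits at all buses holds only in networks without lines. The second shows that the conclusion needs much less: dual certificates of infeasibility for the operating values that respect the limits and would cost less than the optimum.
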